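\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\PHP}{\textsc{PHP}}
\newcommand{\LNP}{\textsc{LNP}}
\newcommand{\SA}{\textsc{SA}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\tu}[1]{\mathbf{#1}}
\newcommand{\B}{\mathfrak{B}}

\title{No size gap for first-order principles\\ in Resolution and Sherali-Adams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the size of refutations of first-order principles, that is, of $\Pi_2$ sentences that have no finite models and use equality but no built-in order. Riis's gap theorem says that in tree-like Resolution this size is either polynomial or exponential. We prove that general Resolution has no such gap. For every polynomial-time computable family of unsatisfiable 3-CNFs $F_n$ there is a principle whose Resolution size on $n$ elements is that of $F_n$, up to a factor polynomial in $n$. This holds for the unary encoding, with or without equalities, and for the binary encoding. We then turn to Sherali-Adams (\SA), \SA+Squares and Lasserre, with size measured in monomials. For every computable, non-decreasing and unbounded $h$ we give a principle whose size in all four systems is superpolynomial but eventually at most $n^{h(n)}$. In each of these systems and encodings, having polynomial-size refutations is a $\Sigma^0_2$-complete property of the principle.
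\end{abstract}

\section{Introduction}

Many standard contradictions of proof complexity come from a single first-order sentence $\varphi$ without finite models: the $n$th CNF asserts that $\varphi$ has a model with $n$ elements. The negated Pigeonhole Principle (\PHP) and Least Number Principle (\LNP) are the best-known examples. The sentence may use equality, but it has no access to an order or to any other built-in relation. Riis \cite{Riis01} discovered that this has a strong consequence for tree-like Resolution. If $\varphi$ has no infinite model either, then its CNFs have refutations of polynomial size. Otherwise they need size $2^{\Omega(n)}$. Dantchev \cite{Dantchev07} showed that the same criterion separates constant from growing rank in the Sherali-Adams system (\SA).

For size in general, dag-like, Resolution the criterion fails, because the \LNP\ has both infinite models and polynomial-size refutations \cite{Stalmarck}. This leaves two questions, for Resolution and for systems such as \SA\ that simulate it. Is there still a gap between polynomial and exponential size? Is there another criterion of the same kind that picks out the polynomial case? Dantchev and Riis \cite{DR03} answered both positively for Resolution on sentences that are relativised to a unary predicate, with a lower bound of $2^{n^{\Omega(1)}}$ in the hard case. To our knowledge both questions have remained open for unrestricted sentences.

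The answers might also depend on how existential witnesses are encoded. The \emph{unary encoding} uses a wide clause, the \emph{encoding with equalities} asks for exactly one witness, and the \emph{binary encoding} spells the witness out in bits. Dantchev, Ghani and Martin \cite{DGM} compare these encodings in \SA, and also consider the stronger systems \SA+Squares and Lasserre (Sum-of-Squares). The choice can matter a great deal: their binary \PHP\ needs exponential size in \SA, although the unary one has polynomial size. Still, every size in their table is polynomial or exponential.

In this paper we answer both questions in the negative, in all four systems and all three encodings.

We first prove that first-order principles are \emph{universal} for Resolution. Given any polynomial-time computable family of unsatisfiable 3-CNFs $F_n$, we build one sentence whose Resolution size is that of $F_n$ up to a factor $n^{O(1)}$ (Theorem~\ref{thm:universal}). Hence every size $2^{\Theta(t(n))}$ occurs, provided that $t$ is polynomial-time computable and $\log n\le t(n)\le n^{O(1)}$. There are principles of size $n^{\Theta(\log\log n)}$ and $n^{\Theta(\log n)}$, and there is one that is polynomial for even $n$ and exponential for odd $n$.

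With a built-in order this would be easy, since a sentence could then describe the computation of $F_n$. Axiomatising an order is not enough, because a short refutation cannot record which of the $n!$ orders it faces. Our sentence instead lets the refutation \emph{choose} the order. It says that tuples of elements are codes of structures on the whole universe, and that any coded structure can be edited in one place. A dag-like refutation can write down any structure it likes, one entry at a time, remembering only the latest code. There are far too few codes for the editing axioms to be true, but we show that Resolution cannot cheaply find this out.

For the semi-algebraic systems we give a second construction, in which the editing axioms do have finite models. It yields a principle of size $n^{\Theta(\log^* n)}$ simultaneously in Resolution, \SA, \SA+Squares and Lasserre, where size in the last three is the number of monomials. It also yields superpolynomial sizes below $n^{h(n)}$ for every computable, non-decreasing and unbounded $h$. So not even a very narrow computable gap lies above polynomial size.

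Finally, we deduce that polynomial size is a $\Sigma^0_2$-complete property in each of the four systems. The existence of an infinite model is a $\Pi^0_1$ property, and so is the consistency of any effectively given first-order theory. No criterion of this kind can therefore replace that of Riis. Table~\ref{tab:results} summarises the results.

\subsection{Related Work}

The closest work is \cite{DR03}. Besides the gap for relativised sentences, it shows that there is no gap once a built-in order is allowed. Kraj\'\i\v{c}ek \cite{Krajicek04} studies model-theoretic criteria for hardness in several systems. Riis and Sitharam \cite{RS00} use spectra to obtain first-order families that are hard for every proof system unless $\mathrm{NEXP}=\mathrm{coNEXP}$. The possible behaviours of \emph{degree} in Nullstellensatz and Polynomial Calculus are classified by Riis \cite{Riis08,Riis26}. The general form of the binary encoding is from \cite{DGaM}.

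Several of our tools are borrowed. The restriction in Lemma~\ref{lem:restrict} is the relativisation argument of \cite{DR03}. An adversary who passes off a few blocks as part of an exponentially large object appears in the work of Atserias and M\"uller \cite{AM20}. The projection of clauses in Lemma~\ref{lem:copy-lower} is the usual proof of the feasible disjunction property of Resolution (see \cite{Pudlak03}). Lemma~\ref{lem:shift} is known from \cite{CV86,Linial92}. Turning degree $d$ into size $n^{\Omega(d)}$ by a restriction follows \cite{ALN16,LN17}, and the indexing gadget that we use for this is standard in lifting \cite{GGKS}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
system & sizes of principles & polynomial size is\\
\hline
tree-like Resolution (unary) & only $n^{O(1)}$ or $2^{\Omega(n)}$ & $\Sigma^0_1$\\
\hline
Resolution & every $2^{\Theta(t(n))}$ & $\Sigma^0_2$-complete\\
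\hline
\SA, \SA+Squares, Lasserre & some $n^{\omega(1)}$ below every $n^{h(n)}$ & $\Sigma^0_2$-complete\\
\hline
\end{tabular}

\medskip
\begin{tabular}{|l|c|c|}
\hline
tree-like Resolution (unary) & \cite{Riis01} & \cite{Riis01}\\
\hline
Resolution & Corollary~\ref{cor:rates} & Corollary~\ref{cor:sigma2}\\
\hline
\SA, \SA+Squares, Lasserre & Corollary~\ref{cor:nogap} & Corollary~\ref{cor:sigma2}\\
\hline
\end{tabular}
\caption{The results (above) and their sources (below). The functions $t$ and $h$ are subject to the conditions given in the text.}
\label{tab:results}
\end{table}

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$, take logarithms to base $2$, and use bold letters for tuples. For an atom $P$ we put $P^1=P$ and $P^0=\neg P$. A function or family indexed by $n$ is \emph{polynomial-time} if it is computable in time $n^{O(1)}$. Constants in asymptotic notation may depend on the principle.

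A \emph{principle} is a sentence without finite models, in a relational vocabulary with equality, which is a conjunction of universally quantified clauses and of \emph{witness axioms} $\forall\tu{x}\,\exists y\,W(\tu{x},y)$, where $W$ is a relation symbol. Its prenex form is $\Pi_2$. Its encodings on the universe $[n]$ have a variable for each ground atom. They contain all instances of the universal clauses, with equalities between elements evaluated. For each witness axiom and each tuple $\tu{a}$ they also have new Skolem variables $S$ and the following clauses, as for the \LNP\ in \cite{DGM}.
\begin{align*}
&\text{\emph{Unary encoding:}} &&\textstyle\bigvee_{b\in[n]}S_{\tu{a},b},\qquad \neg S_{\tu{a},b}\vee W(\tu{a},b) &&(b\in[n]).\\
&\text{\emph{Binary encoding:}} &&\textstyle\bigvee_{i\le\lceil\log n\rceil}S_{\tu{a},i}^{\,1-b_i}\vee W(\tu{a},b) &&(b\in[n]).
\end{align*}
Here $b_i$ is the $i$th bit of $b-1$, and further clauses forbid the unused bit strings. The \emph{encoding with equalities} is the unary one with $\sum_b S_{\tu{a},b}=1$. In Resolution this means adding the clauses $\neg S_{\tu{a},b}\vee\neg S_{\tu{a},b'}$ for $b\neq b'$. All our results hold for each of the three encodings.

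We use function notation as an abbreviation. A \emph{function} $f$ with values in $r$-tuples consists of $r$ new symbols $W_1,\ldots,W_r$ with their witness axioms, and $f(\tu{x})=\tu{y}$ stands for $\bigwedge_i W_i(\tu{x},y_i)$. Thus a sentence $\forall\tu{x}\,\exists\tu{y}\,\psi$, with $\psi$ quantifier-free, can be included in a principle as the CNF of $f(\tu{x})=\tu{y}\to\psi$ for a new function $f$. To \emph{give $f(\tu{a})$ the value} $\tu{b}$ is to make $W_i(\tu{a},y)$ true exactly when $y$ is the $i$th member of $\tu{b}$, and to set the Skolem variables accordingly. This satisfies the corresponding witness constraints in every encoding.

The \emph{size} of a Resolution refutation is its number of clauses, and $\Res(F)$ is the least size of a refutation of $F$. Weakening steps can be removed without increasing size. We describe refutations as strategies for a Prover \cite{Pudlak00}. A strategy is a finite dag whose nodes carry partial assignments, called \emph{records}. Prover starts with the empty record, may query a variable or forget values, and wins when his record falsifies a clause. Negating the records of a strategy with $s$ nodes gives a refutation of size at most $s$.

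In each encoding the clause $\bigvee_b W(\tu{a},b)$ has a derivation of size $O(n)$, and our strategies make no other use of the Skolem variables. Prover can therefore \emph{ask for} $f(\tu{a})$: he queries each $W_i(\tu{a},\cdot)$ until he finds a true atom, and then forgets the false ones. We say that an answer is \emph{forced} if the other answer lets him win after $O(1)$ further queries.

For the semi-algebraic systems we use real polynomials in which both literals of each propositional variable are indeterminates. We write $\equiv$ for equality on all Boolean assignments. The \emph{axioms} $q\ge0$ are $1\geq 0$, the inequality $l_1+\cdots+l_t-1\ge0$ for each clause $l_1\vee\cdots\vee l_t$, and both halves of each equality. A \emph{Lasserre} refutation is an identity
\[ -1\equiv\sum_i r_i^2\,q_i \]
in which each $q_i$ is an axiom. Its \emph{degree} is $\max_i(2\deg r_i+\deg q_i)$ and its \emph{size} is the total number of monomials in the $r_i$. A monomial is equivalent to its own square. So we obtain \SA\ by requiring each $r_i$ to be a multiple of a monomial, and \SA+Squares by requiring this only when $q_i\ne1$. Since \SA\ polynomially simulates Resolution \cite{DMR09}, upper bounds for Resolution and lower bounds for Lasserre apply, up to a polynomial, to all \emph{four systems}.

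We need a supply of hard formulas. Tseitin formulas on explicit 3-regular expanders, together with $X\wedge\neg X$ for small $t$, give the following \cite{Urquhart87,BSW01,Grigoriev01,Schoenebeck08}.

\begin{fact}\label{fact:tseitin}
There is a polynomial-time family of unsatisfiable 3-CNFs $H_t$, $t\ge1$, such that $H_t$ has at most $t$ variables and requires Resolution size $2^{\Omega(t)}$ and Lasserre degree $\Omega(t)$.
\end{fact}

Fix $j\geq1$. A structure with $3j$-ary relations $\Cl_{\tu{b}}$, one for each $\tu{b}\in\{0,1\}^3$, \emph{describes} a 3-CNF whose variables are indexed by $j$-tuples. This 3-CNF has the clause $X(\tu{u}_1)^{b_1}\vee X(\tu{u}_2)^{b_2}\vee X(\tu{u}_3)^{b_3}$ whenever $\Cl_{\tu{b}}(\tu{u}_1,\tu{u}_2,\tu{u}_3)$ holds. Shorter clauses are obtained by repeating literals.

\begin{lem}\label{lem:fagin}
Let $F_n$, $n\geq 1$, be a polynomial-time family of 3-CNFs with variables indexed by members of $[n]^j$. There are a finite relational vocabulary $\sigma$ containing the $\Cl_{\tu{b}}$, and a $\sigma$-sentence $\theta=\forall\tu{x}\,\exists\tu{y}\,\theta_0(\tu{x},\tu{y})$ with $\theta_0$ quantifier-free, such that for every $n$:
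\begin{enumerate}
\item some model of $\theta$ on $[n]$ describes $F_n$, and
\item every model of $\theta$ of size $n$ describes $F_n$ up to a renaming of variables.
\end{enumerate}
The sentence can be computed from a machine for the family and its polynomial time bound.
\end{lem}

\begin{proof}
The isomorphic copies of the structures describing the $F_n$ form a class in NP. By Fagin's theorem \cite{Fagin74}, whose proof is effective, this class is defined by an existential second-order sentence. Put that sentence in Skolem normal form $\exists\tu{R}\,\forall\tu{x}\,\exists\tu{y}\,\theta_0$ and add the relation symbols $\tu{R}$ to the vocabulary.
\end{proof}

\section{The Editing Principle in Resolution}

Let $F_n$ be a polynomial-time family of unsatisfiable 3-CNFs. After replacing $F_1$ by $X\wedge\neg X$, we may index the variables of $F_n$ by members of $[n]^j$ for a fixed $j$. Take $\sigma$ and $\theta$ from Lemma~\ref{lem:fagin}, and let $k$ be the largest arity in $\sigma$.

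An \emph{entry} is a pair $(R,\tu{a})$, where $R\in\sigma$ and $\tu{a}$ is a tuple over $[n]$ of the arity of $R$. There are $L\le|\sigma|n^k$ entries. A \emph{table} is a $\sigma$-structure on $[n]$, or equivalently an assignment of a bit to each entry. A \emph{code} is a tuple of $r=j+k+2$ elements, and in this section $c$ and $c'$ range over codes.

The \emph{Editing Principle} has a relation $R(c,\tu{x})$ for each $R\in\sigma$, so that every code carries a table. We write $\theta_0(c;\tu{x},\tu{y})$ for $\theta_0$ evaluated in that table. The other relations are $A(c)$ for ``active'', $V(c)$ for ``valid'', and $X(c,\tu{u})$. There are code-valued functions $o$ (with no arguments) and $f_{R,b}$, and a function $e$ that proposes a counterexample to $\theta$. The axioms are the universal closures of the following, for $R,Q\in\sigma$, $b\in\{0,1\}$ and $\tu{b}\in\{0,1\}^3$.
\begin{align*}
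\textit{start}:\quad& o=c\ \to\ A(c)\\
\textit{write}:\quad& A(c)\wedge f_{R,b}(c,\tu{x})=c'\ \to\ A(c')\wedge R(c',\tu{x})^b\\
\textit{keep}:\quad& A(c)\wedge f_{R,b}(c,\tu{x})=c'\wedge (Q,\tu{y})\ne(R,\tu{x})\ \to\ \bigl(Q(c,\tu{y})\leftrightarrow Q(c',\tu{y})\bigr)\\
\textit{check}:\quad& A(c)\wedge e(c)=\tu{x}\wedge\theta_0(c;\tu{x},\tu{y})\ \to\ V(c)\\
\textit{sat}:\quad& A(c)\wedge V(c)\wedge\Cl_{\tu{b}}(c,\tu{u}_1,\tu{u}_2,\tu{u}_3)\ \to\ \textstyle\bigvee_{i=1}^3X(c,\tu{u}_i)^{b_i}
\end{align*}

We begin with the upper bound.

\begin{lem}\label{lem:copy-upper}
The Editing Principle has no finite models, and its encodings on $[n]$ have Resolution refutations of size $n^{O(1)}\Res(F_n)$.
\end{lem}

\begin{proof}
Fix a table $\B$ that satisfies $\theta$ and describes $F_n$, and enumerate the entries. For $0\le i\le L$, let $K_i(c)$ be the record saying that $A(c)$ holds and that the first $i$ entries of $c$ agree with $\B$.

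Prover asks for $o$ and, by \textit{start}, reaches some $K_0(c)$. Suppose that he is at $K_i(c)$ and that the next entry $(R,\tu{a})$ has value $b$ in $\B$. He asks for $c'=f_{R,b}(c,\tu{a})$, and then queries $A(c')$ and the first $i+1$ entries of $c'$. The answers are forced by \textit{write} and \textit{keep}. He forgets everything except $K_{i+1}(c')$. There are $(L+1)n^r$ nodes $K_i(c)$, each followed by polynomially many intermediate nodes. The index $i$ increases, so the strategy is acyclic.

At $K_L(c)$ he asks for $\tu{a}=e(c)$. Some $\tu{y}$ satisfies $\theta_0(\tu{a},\tu{y})$ in $\B$, so \textit{check} forces $V(c)$. Keeping $K_L(c)$ and $V(c)$, he follows a smallest refutation of $F_n$ on the variables $X(c,\cdot)$. When he falsifies a clause of $F_n$ he has falsified an instance of \textit{sat}. The total size is $n^{O(1)}+n^r\Res(F_n)$. The strategy exists for every $n\geq1$, so there is no finite model.
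\end{proof}

For the lower bound, observe that every propositional variable, apart from those of the function $o$, has a code as its first argument. We say that it \emph{belongs} to that code. A clause \emph{mentions} the codes to which its variables belong. Put $w=4n^{j+1}$.

\begin{lem}\label{lem:restrict}
Let $n$ be large and let $\Pi$ be a set of at most $2^{n^j+1}$ clauses. The codes can be divided into \emph{live} and \emph{dead} ones, at least $n^r/3$ of them live, so that some partial assignment $\rho$ has the following properties.
\begin{enumerate}
\item It makes $A(c)$ true for live $c$ and false for dead $c$, and it gives $o$ a live value.
\item It sets all variables belonging to dead codes, where the variables of functions are set by giving the functions values. It sets nothing else.
\item It satisfies every clause of $\Pi$ that mentions at least $w$ codes.
\end{enumerate}
\end{lem}

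\begin{proof}
Make each code dead with probability $1/2$, independently, and set $A$ accordingly. For dead $c$, choose its table, $V(c)$, the $X(c,\cdot)$ and all function values with first argument $c$ uniformly at random. In each encoding, a given literal belonging to $c$ is made true with probability at least $1/(2n)$. These events are independent for different codes. So a clause that mentions at least $w$ codes is left unsatisfied with probability at most $\exp(-w/2n)=\exp(-2n^j)$. By the union bound, the third property holds with probability $1-o(1)$. With probability $1-o(1)$ a third of the codes are live. Fix such an outcome and give $o$ any live value.
\end{proof}

We now show that a refutation gains nothing from the shortage of codes, nor from the many copies of $F_n$ that are available to it.

\begin{lem}\label{lem:copy-lower}
For large $n$, every Resolution refutation of an encoding of the Editing Principle on $[n]$ has size at least $\Res(F_n)$.
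\end{lem}

\begin{proof}
Suppose that $\Pi$ is a refutation, without weakening, of size less than $\Res(F_n)$. Since $\Res(F_n)\le2^{n^j+1}$, we may take $\rho$ from Lemma~\ref{lem:restrict}.

For a clause $C$ and a code $c$, let $C_c$ consist of the literals of $C$ on the variables $X(c,\cdot)$. Put $\Pi_c=\{C_c:C\in\Pi\}$. If a table $\B$ satisfies $\theta$, let $F^{\B}_c$ be the copy of $F_n$ that it describes, written in the variables $X(c,\cdot)$. The \emph{$\B$-cheap} members of $\Pi_c$ are defined inductively. A member is $\B$-cheap if it has as a subclause either a clause of $F^\B_c$, or a $\B$-cheap clause, or a resolvent of two $\B$-cheap clauses.

The empty clause is not $\B$-cheap. Otherwise we could list the $\B$-cheap clauses in order of admission and remove the weakenings. This would refute $F_c^\B$ in size at most $|\Pi_c|<\Res(F_n)$.

We walk through $\Pi$ from the empty clause to an axiom. The live codes mentioned by the current clause $C$ are called \emph{held}. For each held code $c$ we maintain a table, a value for $V(c)$, and values for all functions with first argument $c$. Some other live codes are assigned a table only. We keep three invariants.
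\begin{enumerate}
\item[(a)] If $c$ is held, then $f_{R,b}(c,\tu{a})$ is a live code whose table is that of $c$ with the entry $(R,\tu{a})$ set to $b$. Every live code that has a table is either held or such a value.
\item[(b)] Let $c$ be held with table $\B$. If $\B\models\theta$, then $V(c)$ is true and $C_c$ is not $\B$-cheap. Otherwise $V(c)$ is false and $\B\models\forall\tu{y}\,\neg\theta_0(e(c),\tu{y})$.
\item[(c)] Every literal of $C$, except the $X$-literals of live codes, is false under $\rho$ and the maintained values.
\end{enumerate}
These hold at the empty clause, with nothing assigned. By (c), $\rho$ does not satisfy $C$, so $C$ mentions fewer than $w$ codes.

Suppose that $C$ was obtained by resolving on a variable $z$. If $z$ belongs to a live code $c$ that is not held, we first make $c$ held. Give it an arbitrary table if it has none. As its $2L$ values $f_{R,b}(c,\tu{a})$, choose distinct live codes that have no table yet, and give them the tables required by (a). There is room to do so, because the number of live codes with a table stays at most
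\[ w(1+2L)=O(n^{j+k+1})<n^r/3. \]
Choose $V(c)$ and $e(c)$ as in (b), with $e(c)$ arbitrary if the table satisfies $\theta$. The clause $C_c$ is empty, so it is not cheap.

Now we choose a premise. If $z$ is not an $X$-variable of a live code, then it has a value, and we move to the premise whose $z$-literal is false. Otherwise $z=X(c,\tu{u})$ for a held code $c$ with some table $\B$. If $\B\not\models\theta$ we take either premise. If $\B\models\theta$, then the $X(c,\cdot)$-parts of the two premises resolve to $C_c$. So one of these parts is not $\B$-cheap, and we take that premise.

Call the chosen premise $C'$. For each held code $d$ such that $z$ is not one of the $X(d,\cdot)$, we have $C'_d\subseteq C_d$, so $C'_d$ is cheap only if $C_d$ is. Hence (b) and (c) hold for $C'$. Finally we release the codes that $C'$ does not mention, and keep only the tables of held codes and of their $f$-values. This restores (a). No table changes while its code is held or is the $f$-value of a held code.

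The walk ends at an axiom $C$, and we check that no axiom is compatible with the invariants. The clauses of a witness axiom concern one function at one argument. That function has been given a value there, so they are true, contrary to (c). The instances of \textit{start} are true under $\rho$. All remaining axioms have a premise $A(c)$, so by (c) the code $c$ is live, and therefore held. In a false clause of \textit{write} or \textit{keep}, the code $c'$ is the chosen value of $f_{R,b}(c,\tu{a})$, which contradicts (a). A false clause of \textit{check} contradicts (b). If $C$ is an instance of \textit{sat}, then its premises are true by (c). So the table $\B$ of $c$ satisfies $\theta$ and $C_c$ is a clause of $F_c^\B$. Then $C_c$ is $\B$-cheap, contrary to (b).
\end{proof}

Lemmas~\ref{lem:copy-upper} and~\ref{lem:copy-lower} together give our main result.

\begin{thm}\label{thm:universal}
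For every polynomial-time family of unsatisfiable 3-CNFs $F_n$ there is a principle $\varphi$ such that, for all large $n$,
\[ \Res(F_n)\ \le\ \Res(\varphi_n)\ \le\ n^{O(1)}\Res(F_n). \]
Here $\varphi_n$ is the unary encoding, the encoding with equalities or the binary encoding of $\varphi$ on $[n]$.
\end{thm}

\begin{cor}\label{cor:rates}
Let $t$ be a polynomial-time function into the positive integers with $\log n\le t(n)\le n^{O(1)}$. Some principle has Resolution size $2^{\Theta(t(n))}$ in all three encodings.
\end{cor}

\begin{proof}
Take $F_n=H_{t(n)}$ from Fact~\ref{fact:tseitin}, so that $2^{\Omega(t(n))}\le\Res(F_n)\le2^{t(n)+1}$.
\end{proof}

The function $t$ need not be monotone. For example, it may be $\lceil\log n\rceil$ for even $n$ and $n$ for odd $n$.

\section{The Naming Principle in Sherali-Adams and Lasserre}

The adversary of Lemma~\ref{lem:copy-lower} hides the fact that there are more tables than codes. We cannot expect this to work against \SA, which refutes the unary \PHP\ in polynomial size. In this section we arrange that all axioms but one have a finite model, so that the lower bound comes from a restriction. In that model the codes can only store relations on a very small set. Prover does not know this set, but he can still use the codes to give short names to the elements that matter.

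The names come from a colouring of triples. Write $\tu{x}\triangleright\tu{y}$ if $\tu{x}=(a_1,a_2,a_3)$ and $\tu{y}=(a_2,a_3,a_4)$, where $a_i\ne a_{i+1}$ for $i=1,2,3$. A colouring of the triples over a set is \emph{proper} if $\tu{x}$ and $\tu{y}$ have different colours whenever $\tu{x}\triangleright\tu{y}$. We recall the proof of the following known bounds.

\begin{lem}[\cite{CV86,Linial92}]\label{lem:shift}
The triples over $[n]$ have a proper colouring with $O(\log\log n)$ colours. If the triples over $U$ have a proper colouring with $m$ colours, then $|U|\le2^{2^m}$.
\end{lem}

\begin{proof}
For distinct bit strings $a,b$ of equal length, let $\delta(a,b)$ consist of the first position at which they differ and the bit of $a$ there. Then $\delta(a,b)\ne\delta(b,c)$ whenever both are defined. Write elements and values of $\delta$ as bit strings. Colour $(a,b,c)$ by $\delta(\delta(a,b),\delta(b,c))$, with one extra colour for the triples where $a=b$ or $b=c$. This is proper and uses $O(\log\log n)$ colours.

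Conversely, for $a\ne b$ let $M(a,b)$ be the set of colours of the triples $(a,b,c)$ with $c\ne b$. The colour of such a triple lies in $M(a,b)$ but not in $M(b,c)$. Now put $M(a)=\{M(a,b):b\neq a\}$. Then $M(a,b)$ lies in $M(a)$ but not in $M(b)$. So the sets $M(a)$ are distinct, and there are at most $2^{2^m}$ of them.
\end{proof}

Let $g$ be a non-decreasing polynomial-time function with integer values $1\le g(m)\le m$. Apply Lemma~\ref{lem:fagin}, with $j=1$, to the family $H_{g(m)}$, $m\geq1$. We again call the resulting vocabulary and sentence $\sigma$ and $\theta$.

In the \emph{Naming Principle}, $c$ and $d$ range over single elements and $\tu{x},\tu{y},\tu{z}$ over triples. There is one $\sigma$-structure, of which only the part inside a unary relation $D$ matters. Each $c$ carries two relations on triples, $E_0(c,\tu{x},\tu{y})$ and $E_1(c,\tu{x},\tu{y})$. They stand for ``different colour'' and ``same colour'', but they may both be true. Put
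\[
\kappa(c,\tu{x},\tu{y},\tu{z})\ :=\ E_1(c,\tu{x},\tu{x})\wedge\bigl(E_0(c,\tu{x},\tu{y})\vee E_0(c,\tu{x},\tu{z})\vee E_1(c,\tu{y},\tu{z})\bigr)\wedge\bigl(\tu{x}\triangleright\tu{y}\to E_0(c,\tu{x},\tu{y})\bigr).
\]
A triple-valued function $\nu(c,d)$ gives the \emph{name} of $d$. We abbreviate $D(d)\wedge\nu(c,d)=\tu{x}$ to $N(c,d,\tu{x})$. The other functions are $f_0$, $f_1$, $e$ and $p$. Let $\lambda$ range over $D$ and over $R$ and $\neg R$ for $R\in\sigma$, and let $s$ denote the arity of $\lambda$. For each $\lambda$ there is a new relation $P_\lambda$. The axioms are as follows, for $b,b'\in\{0,1\}$ and $\tu{b}\in\{0,1\}^3$.
\begin{align*}
\textit{write}:\quad& f_b(c,\tu{x},\tu{y})=c'\ \to\ E_b(c',\tu{x},\tu{y})\\
\textit{keep}:\quad& f_b(c,\tu{x},\tu{y})=c'\wedge(\tu{x}',\tu{y}')\ne(\tu{x},\tu{y})\wedge E_{b'}(c,\tu{x}',\tu{y}')\ \to\ E_{b'}(c',\tu{x}',\tu{y}')\\
\textit{check}:\quad& e(c)=(\tu{x},\tu{y},\tu{z})\wedge\kappa(c,\tu{x},\tu{y},\tu{z})\ \to\ V(c)\\
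\textit{apart}:\quad& V(c)\wedge N(c,d,\tu{x})\wedge N(c,d',\tu{y})\wedge d\ne d'\ \to\ \neg E_1(c,\tu{x},\tu{y})\\
\textit{unique}:\quad& N(c,d,\tu{x})\wedge N(c,d,\tu{y})\ \to\ \tu{x}=\tu{y}\\
\textit{trace}:\quad& P_\lambda(c,\tu{x}_1,\ldots,\tu{x}_s)\ \leftrightarrow\ \exists d_1\ldots d_s\,\bigl(\lambda(d_1,\ldots,d_s)\wedge\textstyle\bigwedge_iN(c,d_i,\tu{x}_i)\bigr)\\
\textit{model}:\quad& D\text{ is non-empty, and the $\sigma$-structure induced on $D$ satisfies }\theta\\
\textit{sat}:\quad& \Cl_{\tu{b}}(d_1,d_2,d_3)\wedge\textstyle\bigwedge_{i=1}^3\bigl(D(d_i)\wedge p(d_i)=a_i\bigr)\ \to\ \bigvee_{i=1}^3X(d_i,a_i)^{b_i}
\end{align*}
The existential quantifiers in \textit{model} and in the forward direction of \textit{trace} are replaced by new functions. There is no finite model, because a finite $D$ describes an unsatisfiable formula by \textit{model}, while \textit{sat} supplies a satisfying assignment for it.

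\begin{lem}\label{lem:name-upper}
The encodings of the Naming Principle on $[n]$ have Resolution refutations of size $n^{O(g(n))}$.
\end{lem}

\begin{proof}
Fix a proper colouring $\chi:[n]^3\to[m]$ with $m=O(\log\log n)$, and assume that $n$ is large enough that $m\le n$. Prover starts from any element and uses \textit{write} and \textit{keep} on one pair $(\tu{x},\tu{y})$ after another, as in Lemma~\ref{lem:copy-upper}. With polynomially many nodes he reaches a record which, for some $c$, contains $E_1(c,\tu{x},\tu{y})$ whenever $\chi(\tu{x})=\chi(\tu{y})$, and $E_0(c,\tu{x},\tu{y})$ otherwise. This makes $\kappa$ true at $c$ for all triples. So he can ask for $e(c)$ and force $V(c)$. He keeps these values of $E_0$, $E_1$ and $V$ from now on.

A \emph{pattern} is a pair $(\lambda,\tu{j})$ with $\tu{j}\in[m]^s$. Its variables are the $P_\lambda(c,\tu{x}_1,\ldots,\tu{x}_s)$ with $\chi(\tu{x}_i)=j_i$ for all $i$. There are $m^{O(1)}$ patterns. The rest of the game is divided into phases. In each phase there is a set $Z$ of patterns, initially empty, all of whose variables are recorded as false.

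Prover \emph{holds $d$ with colour $j$} if his record contains $N(c,d,\tu{x})$ for some $\tu{x}$ with $\chi(\tu{x})=j$. To \emph{fetch} a pattern $(\lambda,\tu{j})\notin Z$, he queries its variables in order. If they are all false, he adds the pattern to $Z$, forgets everything else that he learned in this phase, and begins a new phase. If one is true, he forgets the false ones and asks for the witnesses in \textit{trace}. After $O(1)$ forced answers he holds a tuple $\tu{d}$ with colours $\tu{j}$, and has recorded $\lambda(\tu{d})$.

He has won unless the following two statements are true of his record.
\begin{enumerate}
\item[(i)] Two held elements have the same colour if and only if they are equal. This is by \textit{apart} and \textit{unique}.
\item[(ii)] If he holds $\tu{d}$ with colours $\tu{j}$ and has recorded $\lambda(\tu{d})$, then $(\lambda,\tu{j})\notin Z$. This is by the backward direction of \textit{trace}.
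\end{enumerate}

We show how he wins a phase that is not interrupted by the growth of $Z$. Suppose first that, for some $R\in\sigma$ and some $\tu{j}$, neither $(R,\tu{j})$ nor $(\neg R,\tu{j})$ is in $Z$. He fetches both. By (i) the two tuples would be equal, with one satisfying $R$ and the other not, so he wins along the way.

Otherwise let $J=\{j\in[m]:(D,j)\notin Z\}$. Define a $\sigma$-structure $\B$ on $J$, depending only on $Z$, by making $R(\tu{j})$ true exactly when $(\neg R,\tu{j})\in Z$. By (ii), every held element has its colour in $J$. Suppose that he queries $R(\tu{d})$ for a held tuple with colours $\tu{j}$. A negative answer gives $(\neg R,\tu{j})\notin Z$. A positive answer gives $(R,\tu{j})\notin Z$, and hence $(\neg R,\tu{j})\in Z$. In both cases the answer agrees with $\B$, and by (i) so do equalities between held elements. There are now three cases.
\begin{enumerate}
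\item If $J$ is empty, he asks for the element of $D$ promised by \textit{model}, and for its name. This violates (ii).
\item If $J$ is non-empty and $\B\not\models\theta$, he takes a tuple of colours at which $\theta_0$ has no witnesses in $\B$. He fetches $(D,j)$ for each of its members $j$. He asks for the witnesses that \textit{model} promises for the resulting elements, and for their names. Then he queries the atoms of $\theta_0$. The answers agree with $\B$, so an instance of \textit{model} is false.
\item If $J$ is non-empty and $\B\models\theta$, then $\B$ describes a copy of $H_{g(|J|)}$, which has at most $g(n)$ variables. For each of these variables $j$ he fetches $(D,j)$, obtaining an element $d_j$. He asks for $a_j=p(d_j)$ and queries $X(d_j,a_j)$. The answers falsify some clause of the copy. He queries the corresponding atom $\Cl_{\tu{b}}$, which agrees with $\B$ and so is true. An instance of \textit{sat} is now false.
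\end{enumerate}

A node inside a phase is determined by $c$, by $Z$, by $O(g(n))$ elements and answers, and by the position reached in the current search. There are $2^{m^{O(1)}}=n^{o(1)}$ sets $Z$. So the strategy has $n^{O(g(n))}$ nodes. It is acyclic because each phase is finite and $Z$ grows from one phase to the next.
\end{proof}

For the lower bound put $\ell(n)=\lfloor\frac12\log\log\log n\rfloor$.

\begin{lem}\label{lem:name-model}
For large $n$, the axioms other than \textit{sat} have a model on $[n]$ in which $|D|=\ell(n)$ and every function is single-valued.
\end{lem}

\begin{proof}
Let $U=[u]$ with $u=\lfloor(\log n)^{1/6}\rfloor$. There are $2^{u^6}\le n$ binary relations on $U^3$. Assign such a relation $\sim_c$ to each $c\in[n]$, so that every relation is used. For $\tu{x},\tu{y}\in U^3$, let $E_1(c,\tu{x},\tu{y})$ mean $\tu{x}\sim_c\tu{y}$ and let $E_0(c,\tu{x},\tu{y})$ mean its negation. For all other pairs make both atoms true. If $\tu{x},\tu{y}\in U^3$, let $f_b(c,\tu{x},\tu{y})$ be an element that carries the edited relation. Otherwise let it be $c$. Then \textit{write} and \textit{keep} hold.

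Make $V(c)$ true exactly when $\kappa(c,\tu{x},\tu{y},\tu{z})$ holds for all $\tu{x},\tu{y},\tu{z}\in U^3$. When $V(c)$ is false, let $e(c)$ be a counterexample. Then \textit{check} holds. If $V(c)$ is true, then $\sim_c$ is reflexive, and $\tu{x}\sim_c\tu{y}$ and $\tu{x}\sim_c\tu{z}$ imply $\tu{y}\sim_c\tu{z}$. So it is an equivalence relation, and its classes form a proper colouring of $U^3$. By Lemma~\ref{lem:shift} it has at least $\log\log u\ge\ell(n)$ classes.

Let $D=[\ell(n)]$ carry a model of $\theta$. When $V(c)$ is true, let $\nu(c,\cdot)$ send $D$ to pairwise inequivalent members of $U^3$. Choose the other values of $\nu$ and $e$ arbitrarily. Finally define the $P_\lambda$ by \textit{trace}, and choose the witnesses that \textit{trace} and \textit{model} require.
\end{proof}

\begin{lem}\label{lem:name-lower}
If $g$ is unbounded, then every Lasserre refutation of an encoding of the Naming Principle on $[n]$ has size $n^{\Omega(g(\ell(n)))}$.
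\end{lem}

\begin{proof}
Let $n$ be large, and set all variables other than those of $p$ and $X$ according to Lemma~\ref{lem:name-model}. The structure on $D$ describes a copy $H$ of $H_t$, where $t=g(\ell(n))\le\sqrt n$. By Fact~\ref{fact:tseitin}, $H$ has no refutation of degree at most $2\Delta$, for some integer $\Delta=\Omega(t)$.

Give each $p(d)$ a uniformly random value. If $d$ is a variable of $H$, leave $X(d,p(d))$ unset. Set all other $X(d,a)$ uniformly at random. All these choices are independent. The instances of \textit{sat} with true premises become the clauses of $H$. Every other axiom becomes a non-negative combination of $1$ and of literals. Since $r^2l\equiv(rl)^2$ for a literal $l$, a refutation restricts to a refutation of $H$. Its degree is at most $2\Delta$ if every restricted $r_i$ has degree less than $\Delta$.

We may assume that no monomial of any $r_i$ uses a propositional variable twice. Consider such a monomial and a variable $d$ of $H$. Suppose that the monomial contains $v\ge1$ literals from the row $X(d,\cdot)$. The probability that one of them stays unset while the others become true is $(v/n)2^{-(v-1)}\le1/n$. Rows are independent. So the monomial stays non-zero with degree at least $\Delta$ with probability at most
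\[ \binom{t}{\Delta}n^{-\Delta}\le n^{-\Delta/2}. \]
If there were fewer than $n^{\Delta/2}$ monomials, some restriction would give a refutation of $H$ of degree at most $2\Delta$, which is impossible.
\end{proof}

Combining Lemmas~\ref{lem:name-upper} and~\ref{lem:name-lower} with the simulations gives the following.

\begin{thm}\label{thm:slow}
Let $g$ be a non-decreasing polynomial-time function with integer values $1\le g(m)\le m$. From a machine for $g$ and its time bound one can compute a principle with the following properties, in each of the three encodings and in each of Resolution, \SA, \SA+Squares and Lasserre. It has refutations of size $n^{O(g(n))}$. If $g$ is unbounded, it requires size $n^{\Omega(g(\ell(n)))}$.
\end{thm}

For $g(m)=\max(1,\log^*m)$ the two bounds match, and the size is $n^{\Theta(\log^*n)}$ throughout.

\begin{cor}\label{cor:nogap}
Let $h:\mathbb{N}\to\mathbb{N}$ be computable, non-decreasing and unbounded. There is a principle whose size, in all four systems and all three encodings, is $n^{\omega(1)}$ and is at most $n^{h(n)}$ for all large $n$.
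\end{cor}

\begin{proof}
To compute $g(m)$, evaluate $h(1),\ldots,h(m)$ in turn, stopping after $m$ steps in total. Let $v$ be the largest of $1$ and the values obtained, and put $g(m)=\min(m,\lfloor\sqrt v\rfloor)$. This function is polynomial-time, non-decreasing and unbounded, and $g(n)=o(h(n))$. Apply Theorem~\ref{thm:slow}.
\end{proof}

\begin{cor}\label{cor:sigma2}
For each of the four systems and each of the three encodings, the set of principles with polynomial-size refutations is $\Sigma^0_2$-complete. It remains $\Sigma^0_2$-hard under the promise that the input sentence has no finite models.
\end{cor}

\begin{proof}
A sentence of the right syntactic form is in the set exactly when there is an $a$ such that, for all $n$, its encoding on $[n]$ has a refutation of size at most $(n+1)^a$. For given $a$ and $n$ this is decidable. In the semi-algebraic systems there are finitely many choices of axioms and multilinear monomials, and the existence of coefficients is a question in the first-order theory of the reals. So the set is $\Sigma^0_2$.

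It is $\Sigma^0_2$-complete to decide whether a given machine enumerates a finite set \cite{Soare}. Given a machine, let $v(m)$ be the number of distinct elements that it enumerates within $m$ steps, and put $g(m)=\min(m,1+v(m))$. The principle of Theorem~\ref{thm:slow} has polynomial-size refutations exactly when $g$ is bounded, that is, when the enumerated set is finite.
\end{proof}

\section{Conclusion}

The absence of a built-in order severely limits tree-like size and \SA\ rank. It places no limit on dag-like Resolution size beyond those that apply to polynomial-time families of 3-CNFs, up to a polynomial factor. In none of our four systems is there a computable gap above polynomial size. Moreover, suppose that a computably enumerable first-order theory $T_\varphi$ is obtained effectively from each principle $\varphi$. By Corollary~\ref{cor:sigma2}, neither the consistency nor the inconsistency of $T_\varphi$ can characterise polynomial size.

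Our results for \SA, \SA+Squares and Lasserre concern sizes just above polynomial, and we do not know whether these systems have an analogue of Theorem~\ref{thm:universal}. Both of our principles use equality and relations of large arity. It would be interesting to know whether a gap survives for sentences without equality, or for those that use only binary relations, as the \PHP\ and the \LNP\ do.

\end{document}
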